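# Limits of numerical continuation for finding the critical energy of lossless power systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analytic critical clearing time of Roberts, Champneys, Bell and di Bernardo requires the energy of the closest unstable equilibrium point (UEP). They locate UEPs by continuation in one line susceptance, and assume that this finds the necessary ones in a two-machine infinite-bus network. We study how far this method can be improved in lossless networks. We allow several susceptances or power transfers of the reduced network to vary at once, with unlimited restarts. For $n\ge2$ machines and an infinite bus, the worst-case number of simultaneous parameters needed to find every type-1 UEP on the stability boundary is exactly $n-1$, with transfers attaining the bound. For two machines, the original choice of parameter can miss the closest UEP and overestimate the clearing time by an arbitrary factor. For even $n$ and $1\le k\le n^{1/3}/100$, we construct a network in which every such $k$-parameter search misses the closest UEP. The resulting analytic clearing time is at least $(n/k^3)^{1/4}/60$ times a clearing time that causes loss of synchronism.

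## I. Introduction

The critical clearing time (CCT) measures how long a power system can tolerate a short circuit without losing synchronism. Direct methods estimate it by comparing the energy gained during the fault with the energy of the closest unstable equilibrium point (UEP) [1]. The safety of this estimate depends on the search for equilibria. If the closest UEP is overlooked, the energy threshold is set too high.

Roberts, Champneys, Bell and di Bernardo [2] turned this comparison into a formula $\tau_{\mathrm A}$ suited to parametric studies. They obtain the UEPs of a two-machine infinite-bus (TMIB) network by continuing the stable equilibrium in the susceptance between the two machines. They point out that they have no proof that this finds all UEPs on the stability boundary. Their working assumption is that it finds the necessary ones in TMIB networks, and only in those.

Curve tracing has a longer history in this field. It has been proposed for finding all power flow solutions [3], the closest UEP [4] and all type-1 solutions [5]. The nearest precedent for our work is the five-bus counterexample of Molzahn, Lesieutre and Chen [6] to the completeness of [3] and [5]. Later methods change the traced curves and succeed on that example [7], [8]. Numerical work also shows that the closest UEP can switch branches as loading varies [9]. These results concern particular one-parameter procedures. We know of no earlier bound on the number of parameters that a complete search must vary together; see [10] for a survey.

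Here we give such bounds for lossless networks with an operating point whose angle differences are below $\pi/2$. The parameters are susceptances and power transfers between pairs of buses of the reduced network. A search may explore an entire connected solution set, restart from any equilibrium found and choose new parameters at each restart.

1. With $n\ge2$ machines, $n-1$ transfer parameters and one restart reach any type-1 UEP (Theorem 1). For every $n\ge3$, there is a network in which $n-2$ parameters miss a type-1 UEP on the stability boundary (Theorem 3).
2. In a TMIB network, the parameter used in [2] can miss the closest UEP, with an unbounded error in $\tau_{\mathrm A}$ (Theorem 2).
3. For large even $n$, the closest UEP can be hidden from every search with at most $n^{1/3}/100$ simultaneous parameters (Theorem 4).

Thus two machines is exactly the limit for a complete one-parameter search, as anticipated in [2], but even there the parameter must be chosen to suit the network.

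Section II sets out the model and the class of searches. Section III proves the upper bound and treats the TMIB network. Section IV contains the lower bounds, and Section V discusses their scope.

## II. Energy functions and continuation

### A. Model description

The reduced network has machines at buses $1,\dots,n$ and an infinite bus $0$ with $\delta_0=0$. Transfer conductances are zero. The line capacities are $K_{ij}=|E_i||E_j|B_{ij}\ge0$ for $i\ne j$, and $K_{ii}=0$. The net injections are $P_i$, with $P_0=-\sum_{i\ge1}P_i$. We call a machine with $P_i<0$ a motor. The mismatches

$$f_i(\delta)=P_i-\sum_{j=0}^nK_{ij}\sin(\delta_i-\delta_j),\qquad 0\le i\le n,$$

sum to zero, and the swing equations are

$$M_i(\ddot\delta_i+\nu\dot\delta_i)=f_i(\delta),\qquad 1\le i\le n,\tag{1}$$

with inertias $M_i>0$ and damping $\nu\ge0$.

A network is *admissible* if it is connected and has an equilibrium $s$ with $|s_i-s_j|<\pi/2$ for all $i,j$. Its potential energy is

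$$V(\delta)=-\sum_iP_i\delta_i-\sum_{i<j}K_{ij}\cos(\delta_i-\delta_j)+\text{const},$$

normalised so that $V(s)=0$. The total energy $V+\frac12\sum_i M_i\dot\delta_i^2$ does not increase along (1). The Hessian form of $V$ is

$$Q(v)=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad w_{ij}=K_{ij}\cos(\delta_i-\delta_j).\tag{2}$$

Here we may either set $v_0=0$ or take $v\in\mathbb R^{n+1}$ modulo constant vectors. The form is positive definite at $s$. An equilibrium is a *type-1 UEP* if $Q$ is non-degenerate there and has one negative eigenvalue.

For $\nu>0$, the *stability boundary* is the boundary of the region of attraction of $(s,0)$ in $\mathbb R^{2n}$. A *closest UEP* is an equilibrium of least energy on this boundary, and its energy is the critical energy $\mathcal E_{\mathrm c}$. We use the following form of a standard criterion [1].

**Lemma 1.** *Let $u$ be an equilibrium with $V(u)>0$, and let $W_\ell$ be the component of $\{V\le\ell\}$ containing $s$. Suppose that, for $0<\ell<V(u)$, the set $W_\ell$ is compact and contains no equilibrium except $s$. Suppose also that a path from $s$ to $u$ has $V<V(u)$ except at its end. Then $u$ is a closest UEP for all inertias and all $\nu>0$.*

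*Proof.* Each point of the path before $u$ lies in one of these sets $W_\ell$. The trajectory released from rest at that point stays in $W_\ell$, so it tends to $s$ by LaSalle's principle. Hence $u$ is on the stability boundary.

Suppose that an equilibrium $e$ on the boundary has $V(e)<\ell<V(u)$, with $\ell>0$. States close to $(e,0)$ that are attracted to $s$ have total energy below $\ell$, so their angles lie in $W_\ell$. Since $W_\ell$ is closed, it contains $e$, a contradiction. ∎

### B. Clearing times

As in [2], fault studies use $\nu=0$. We need only the *grid fault*, in which the voltage of bus $0$ drops to zero. Thus all $K_{i0}$ vanish until the clearing time, when the original network is restored. Given a UEP of energy $\mathcal E>0$, the metric $\tau_{\mathrm A}$ of [2] for this fault is the positive root of

$$\frac{t^4}{8}\sum_iK_{i0}a_i^2+\frac{t^2}{2}\sum_iK_{i0}a_is_i=\mathcal E,$$

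where $a_i$ is the initial fault-on acceleration of machine $i$.

In our fault studies, each machine tied to bus $0$ has $M_i=K_{i0}$ and the same angle $s_i=\theta\in(0,\pi/2)$. Then $a_i=\sin\theta$, and the equation becomes

$$\Big(\sum_iK_{i0}\Big)\Big(\frac{y^2}{2}+\theta y\Big)=\mathcal E,\qquad y=\tfrac12t^2\sin\theta.\tag{3}$$

We shall compare it with the single-machine equation

$$\ddot x=\sin\theta-\chi(t)\sin x,\qquad x(0)=\theta,\quad\dot x(0)=0,\tag{4}$$

where $\chi=0$ during the fault and $\chi=1$ afterwards. The post-fault potential is

$$U(x)=\cos\theta-\cos x-(x-\theta)\sin\theta,$$

whose maximum on $[\theta,\infty)$ is $U(\pi-\theta)$. If the fault is cleared at time $t$, with $y$ as in (3), the post-fault energy is $\cos\theta-\cos(\theta+y)$. Hence the equal-area condition

$$\cos\theta-\cos(\theta+y)>U(\pi-\theta)\tag{5}$$

keeps $\dot x$ above a positive constant after clearing. We say that a clearing time causes a *first-swing pole slip* if the generators then advance monotonically by more than $2\pi$.

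### C. Reachable equilibria

Each pair of buses $\{i,j\}$ offers two continuation parameters. The *line parameter* replaces $K_{ij}$ by any real number. The *transfer parameter* $\lambda$ replaces $(P_i,P_j)$ by $(P_i+\lambda,P_j-\lambda)$. A transfer with $j=0$ changes the mechanical input or local load of one machine.

Let $F$ be the set of pairs whose parameters vary, regarded as a graph on all $n+1$ buses. The changes cancel when the equations are summed over a component of $F$. Every solution branch therefore lies over

$$\mathcal M_F=\Big\{\delta\in\mathbb T^n:\ \sum_{i\in C}f_i(\delta)=0\text{ for each component }C\text{ of }F\Big\},\tag{6}$$

where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and the $f_i$ have their original parameters.

Conversely, if $F$ is a forest, each point of $\mathcal M_F$ is an equilibrium for unique values of the transfers on $F$. These values are continuous in $\delta$ and vanish at the original equilibria. For a single pair, changing $K_{ij}$ by $\Delta K$ amounts to the transfer $\lambda=-\Delta K\sin(\delta_i-\delta_j)$. A line parameter thus follows the same curve as the transfer, but may diverge where the sine vanishes.

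Two equilibria are *linked by $F$* if a path in $\mathcal M_F$ joins them. An equilibrium is *$k$-reachable* if a finite chain of links, each with $|F|\le k$, joins it to $s$. The set $F$ may change from link to link. An equilibrium that is not $k$-reachable is missed by every search from $s$ that varies at most $k$ line or transfer parameters at a time.

## III. A completeness criterion

### A. Dominated buses

If $F$ is a spanning tree on all buses except $i$, then $|F|=n-1$ and $\mathcal M_F$ is the set $\Sigma_i=\{f_i=0\}$. We say that bus $i$ is *dominated by* bus $j$ if

$$K_{ij}>|P_i|+\sum_{l\ne j}K_{il}.\tag{7}$$

**Lemma 2.** *In an admissible network, $\Sigma_i$ is path connected if bus $i$ is not dominated. If $i$ is dominated by $j$, then $\Sigma_i$ has two path components, distinguished by the sign of $\cos(\delta_i-\delta_j)$. On both of them,*

$$|w_{ij}|>\sum_{l\ne j}|w_{il}|.\tag{8}$$

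*Proof.* Use the coordinates $x_l=\delta_i-\delta_l$, $l\ne i$. The equation $f_i=0$ says that the vector of sines lies in the non-empty convex polytope

$$\Pi=\Big\{y\in[-1,1]^n:\sum_lK_{il}y_l=P_i\Big\}.$$

So $\Sigma_i$ is a union of copies of $\Pi$, one for each choice of the signs of the $\cos x_l$. Two copies differing only in sign $j$ meet if $\Pi$ has a point with $|y_j|=1$. This happens exactly when

$$\big|\,|P_i|-K_{ij}\big|\le\sum_{l\ne j}K_{il}.$$

As $|P_i|\le\sum_lK_{il}$, this condition fails only under (7), which holds for at most one $j$. Under (7), $\cos x_j$ never vanishes on $\Sigma_i$. This gives the components.

If (8) failed, the triangle inequality in the plane would give

$$K_{ij}\le\Big\|(|P_i|,0)+\sum_{l\ne j}K_{il}\big(|\sin x_l|,|\cos x_l|\big)\Big\|\le|P_i|+\sum_{l\ne j}K_{il},$$

contrary to (7). ∎

**Theorem 1.** *In an admissible network with $n\ge2$ machines, every type-1 UEP is $(n-1)$-reachable by at most two links, using transfer parameters. For $n=2$ this holds for every equilibrium.*

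*Proof.* If some bus $i$ is not dominated, $\Sigma_i$ links all equilibria. Otherwise let $d(i)$ be the bus dominating $i$, and let $u$ be an equilibrium. If $\cos(u_i-u_{d(i)})>0$ for some $i$, then $\Sigma_i$ links $u$ to $s$. We may therefore assume that all these cosines are negative.

If $j=d(i)$ and $d(j)\ne i$, then $K_{j,d(j)}>K_{ij}$. Iterating $d$ from any bus therefore leads to a *mutual pair*, meaning two buses that dominate each other.

Suppose first that there is just one mutual pair, and let $r$ be one of its buses. The pairs $\{i,d(i)\}$, $i\ne r$, form a spanning tree. In the coordinates $x_i=\delta_i-\delta_{d(i)}$, $i\ne r$, the equilibrium equations read $\sin x_i=\phi_i(x)$, where $\phi_i$ is continuous and $|\phi_i|<1$ by (7). For each $i\ne r$, choose one of the equations

$$x_i=\arcsin\phi_i(x),\qquad x_i=\pi-\arcsin\phi_i(x).$$

Brouwer's theorem on a product of intervals gives an equilibrium for every such choice. Take the first alternative at some bus $i$ and the second at another bus $j$. The resulting equilibrium is linked to $s$ in $\Sigma_i$ and to $u$ in $\Sigma_j$.

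Suppose instead that there are two mutual pairs $\{i,i'\}$ and $\{j,j'\}$. They are disjoint, so $n\ge3$. In terms of the standard basis, put $v=e_i-e_{i'}$ and $v'=e_j-e_{j'}$. At $u$ we have $w_{ii'},w_{jj'}<0$, and (8) gives

$$Q(v)=4w_{ii'}+\sum_{l\ne i,i'}(w_{il}+w_{i'l})<-2|w_{ii'}|.$$

Likewise $Q(v')<-2|w_{jj'}|$. Again by (8), the associated bilinear form satisfies

$$|Q(v,v')|\le|w_{ij}|+|w_{ij'}|+|w_{i'j}|+|w_{i'j'}|<2\min(|w_{ii'}|,|w_{jj'}|).$$

So $Q$ is negative definite on a plane, and $u$ is not of type 1. ∎

### B. The TMIB network

The search in [2] varies $B_{12}$, so it stays within $\mathcal M_{\{\{1,2\}\}}=\Sigma_0$.

**Theorem 2.** *Consider an admissible TMIB network with $K_{10}\ge K_{20}$.*

*(a) If $|P_1+P_2|\ge K_{10}-K_{20}$, the pair $\{1,2\}$ links every equilibrium to $s$. Otherwise it links exactly those with $\cos\delta_1>0$.*

*(b) Let $K_{10}=M_1=4$, $K_{20}=M_2=1$, $K_{12}=c$, $P_1=2$ and $P_2=\frac12$. For large $c$, the pair $\{1,2\}$ links $s$ to a type-1 UEP but not to the closest UEP $u=(5\pi/6,5\pi/6)$. If $\tau_{\mathrm A}$ is computed from any UEP so linked, represented with angles in $[-2\pi,2\pi]$, then $\tau_{\mathrm A}\to\infty$ as $c\to\infty$. However, clearing the grid fault at $t=2$ causes a first-swing pole slip for every $c$.*

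*Proof.* Part (a) is Lemma 2 at bus $0$.

In (b) we have $s=(\theta,\theta)$ with $\theta=\pi/6$. Writing $z=\delta_1-\delta_2$,

$$V=4U(\delta_1)+U(\delta_2)+c(1-\cos z).$$

Let $c\ge2$. At an equilibrium, $f_1/4=f_2$ gives $\frac54c\sin z=\sin\delta_2-\sin\delta_1$. If $|z|\le\pi/2$, this implies $\frac54c|\sin z|\le|z|$, and so $z=0$. Hence every equilibrium other than $s$ and $u$, modulo $2\pi$, has $\cos z<0$.

Consider the parallelogram $-7\pi/6\le\delta_1\le5\pi/6$, $|z|\le\pi/2$. Its only interior equilibrium is $s$. On the side $\delta_1=5\pi/6$, since $U'(5\pi/6)=0$ and $|U''|\le1$,

$$V-V(u)\ge c(1-\cos z)-z^2/2\ge0.$$

On the opposite side $V$ is larger by $5\pi$. On the remaining sides $V\ge c-O(1)$. Also, $V$ increases strictly along the segment from $s$ to $u$. Lemma 1 shows that $u$ is a closest UEP for large $c$. By (a), it is not linked to $s$.

The component of $\Sigma_0$ through $s$ is a graph over $\delta_2$ with $|\delta_1|<\pi/2$. It contains an arc on which $z$ crosses $[\pi/2,3\pi/2]$, and $f_2=\frac12-\sin\delta_2+c\sin z$ changes sign on this arc. At the resulting equilibrium, (8) at buses $0$ and $2$ gives $w_{10}+w_{20}>0$ and $w_{20}+w_{12}<0$. These are the values of $Q$ at $(v_1,v_2)=(1,1)$ and $(0,1)$, so this UEP is of type 1.

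Every linked UEP has $\cos z<0$, so its energy in the stated window is at least $c-O(1)$. By (3), $\tau_{\mathrm A}\to\infty$. The true motion has $\delta_1=\delta_2$ and obeys (4) for all $c$. At $t=2$ we have $y=1$, and (5) holds because

$$\cos(\pi/6)-\cos(\pi/6+1)>0.8>\sqrt3-\pi/3.\qquad∎$$

## IV. Lower bounds on the number of parameters

### A. Motors of small inertia

Both constructions below use motors that can draw their power only if the generators supplying them have nearby angles. This removes the intermediate equilibria from which a search could restart.

At $s$, each motor lags its generators by $\pi/2-\rho$, where $0<\rho<1$. If the lag increases by $\eta$, the motor receives the excess power

$$g(\eta)=a[\cos(\rho-\eta)-\cos\rho],$$

where $a$ is the total capacity of its lines. Put $G(\eta)=\int_0^\eta g$. Since $g$ is increasing on $[-\rho,\rho]$, we have $0<G(\eta)\le\eta g(\eta)$ there for $\eta\ne0$.

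The motors have inertia $\sigma$. In both networks there will be an invariant family of motions with a common generator angle $x$ and a common $\eta$, obeying

$$\ddot x+\nu\dot x=h-g(\eta),\qquad\ddot\eta+\nu\dot\eta+\Omega g(\eta)=h,\tag{9}$$

where $\Omega=1+1/\sigma$ and $|h|\le2$.

**Lemma 3.** *Fix $a,\rho,\nu$ and $T$, where $T=\infty$ is allowed if $\nu>0$. There is a constant $C$ such that, for all small $\sigma$ and every piecewise continuous $h$ with $|h|\le2$, the solution with $\eta(0)=\dot\eta(0)=0$ satisfies $|\eta|<\rho$ and $|\dot\eta|\le C$ up to time $T$.*

*Proof.* Let $L=\frac12\dot\eta^2+\frac12(\dot\eta+\nu\eta)^2+2\Omega G(\eta)$. While $|\eta|\le\rho$, we have $L\le2(\dot\eta^2+\Omega\eta g)+\nu^2$ and $|2\dot\eta+\nu\eta|\le2\sqrt L$. Therefore

$$\dot L=-\nu(\dot\eta^2+\Omega\eta g)+(2\dot\eta+\nu\eta)h\le-\tfrac\nu2(L-\nu^2)+4\sqrt L.$$

This bounds $L$ by a constant $L_0$ depending only on $\nu$ and $T$. Once $2\Omega G(\pm\rho)>L_0$, the solution cannot reach $\pm\rho$, and $|\dot\eta|\le\sqrt{2L_0}$. ∎

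### B. A hidden UEP on the stability boundary

**Theorem 3.** *For every $n\ge3$ and $\nu>0$ there is an admissible network of $n$ machines, with suitable inertias, whose stability boundary contains a type-1 UEP that is not $(n-2)$-reachable.*

*Proof.* Buses $1,\dots,m$ are generators, where $m=n-1$, and bus $n$ is a motor. Let $t_0=1$, let $t_i=t_{i-1}^2/16$ for $0<i<m$, and let $t_m=0$. The weights $\mu_i=t_{i-1}-t_i$ sum to one and satisfy

$$\sum_{j>i}\mu_j=t_i\le\mu_i^2/4.$$

Put $\mu=\min_i\mu_i$, $a=\mu^2/8$ and $\rho=\mu^2$. For distinct generators $i,j$, set

$$K_{i0}=\mu_i,\qquad K_{ij}=\mu_i\mu_j,\qquad K_{in}=a\mu_i,$$

$$P_i=a\mu_i\cos\rho,\qquad P_n=-a\cos\rho.$$

The point $s=(0,\dots,0,\rho-\pi/2)$ makes the network admissible. Adding $\pi$ to every machine angle gives another equilibrium $u$.

*Step 1: each group of generators preserves a sign.* Let $C$ be a non-empty set of generators with $\sum_{l\in C}f_l=0$. Put $i=\min C$ and $S=\sum_{l\in C}\mu_l$, so that $\mu_i\le S\le\mu_i+\mu_i^2/4$. Flows inside $C$ cancel. Bounding every remaining term except the flow from $i$ to bus $0$ gives

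$$\mu_i|\sin\delta_i|\le(S-\mu_i)+S(1-S)+2a\le\mu_i-\mu_i^2/4.$$

Consequently

$$\cos^2\delta_i\ge1-|\sin\delta_i|\ge\mu/4.\tag{10}$$

*Step 2: at an equilibrium all signs agree.* Taking $C=\{i\}$ shows that (10) holds for every generator. Write $z_i=e^{\mathrm i\delta_i}$. The motor equation implies $|\sum_{i\le m}\mu_iz_i|\ge\cos\rho$, so

$$\sum_{1\le i<j\le m}\mu_i\mu_j|z_i-z_j|^2=1-\Big|\sum_{i=1}^m\mu_iz_i\Big|^2\le\rho^2=\mu^4.$$

Two generators with cosines of opposite sign would contribute at least $\mu^3$, by (10). As $\mu<1$, the generator cosines are either all positive or all negative.

*Step 3: no link changes the sign.* If $|F|\le n-2$, the graph $F$ has at least three components. One of them contains neither bus $0$ nor bus $n$. By Step 1, the cosine of its first generator never vanishes on $\mathcal M_F$. By Step 2, linked equilibria have the same common sign. This sign is positive at $s$ and negative at $u$, so $u$ is not $(n-2)$-reachable.

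*Step 4: $u$ is of type 1.* With $v_0=0$ and $\bar v=\sum_{i=1}^m\mu_iv_i$, the form (2) at $u$ is

$$Q(v)=-\bar v^2+a\sin\rho\sum_{i=1}^m\mu_i(v_i-v_n)^2.$$

It is positive definite on the hyperplane $\bar v=0$ and negative at $v_1=\dots=v_n=1$.

*Step 5: $u$ is on the stability boundary.* Take $M_i=\mu_i$ for the generators. Motions with a common generator angle obey (9) with $h=-\sin x$, and have $V=1-\cos x+G(\eta)$. Choose $\sigma$ from Lemma 3 with $T=\infty$.

Release the system from rest at $x=x_0\in(0,\pi)$, $\eta=0$. Then $|\eta|<\rho$ for all time, so $G\ge0$, and the decrease of energy gives $|x|\le x_0$. The only equilibrium of this family with $|x|\le x_0$ and $|\eta|\le\rho$ is $s$. By LaSalle's principle the trajectory tends to $s$. Letting $x_0\to\pi$ completes the proof. ∎

The inequalities that separate the two signs have slack, so the unreachability survives small changes to all capacities and injections. The unequal ratings are needed only for the exact constant. If $\mu_i=1/m$, Step 1 still holds for single generators. Since $F$ leaves a generator isolated whenever $2|F|<m$, the same proof then requires at least $(n-1)/2$ parameters.

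### C. A hidden closest UEP

Theorem 3 does not assert that the hidden point has the least energy. The next construction hides the point that determines $\tau_{\mathrm A}$. Many generators export power close to their joint limit. Their joint energy barrier is small, but a few machines cannot exert enough force to push them over it.

**Theorem 4.** *Let $n$ be even and let $1\le k\le n^{1/3}/100$. Put $R=(n/k^3)^{1/2}$. There is an admissible network of $n$ machines with the following properties.*

*(a) It has a closest UEP of type 1, and no closest UEP is $k$-reachable.*

*(b) Every $k$-reachable equilibrium of positive energy, with any choice of representatives for its angles, has energy at least $(R/870)\,\mathcal E_{\mathrm c}$.*

*(c) For suitable inertias there is a clearing time $t_*$ for the grid fault that causes a first-swing pole slip, while every equilibrium in (b) gives $\tau_{\mathrm A}\ge(\sqrt R/60)\,t_*$.*

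*Proof.* Put $m=n/2$ and define $p,\epsilon,\theta$ by

$$p=\cos\epsilon=1-25k/m,\qquad\theta=\pi/2-\epsilon,\qquad 0<\epsilon<\pi/2.$$

Since $k/n\le10^{-6}$, we have $p>0.999$ and $\epsilon^2\le101k/n$. Let $\rho\in(0,\pi/4)$ solve $\tan\rho-\rho=\pi/16$, and put $b=p/(2\cos\rho)$. Note that $b\sin\rho<1/2$.

There are $m$ generators with injection $2p$. Each is tied to bus $0$ with capacity $1$ and to every other generator with capacity $3/m$. There are also $m$ motors with injection $-p$. Motor $j$ is tied to generators $j$ and $j+1$, modulo $m$, with capacity $b$ each, so $a=2b$. At $s$ the generators have angle $\theta$ and the motors have angle $\rho-\epsilon$. The network is admissible.

For the generators write

$$z_i=e^{\mathrm i\delta_i},\qquad Z=1+\frac3m\sum_{j=1}^mz_j.$$

*Step 1: an estimate from the remaining equations.* Suppose that the mismatch of motor $j$ vanishes. Write its two line angles as $\varphi\pm\Delta$, where $2\Delta=\delta_j-\delta_{j+1}$. Its equation is $\sin\varphi\cos\Delta=\cos\rho$. Thus $|\cos\varphi|$ and $|\sin\Delta|$ are at most $\sin\rho$, and

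$$|z_j-z_{j+1}|=2|\sin\Delta|<\sqrt2.\tag{11}$$

Its line flows are $p/2\pm b\cos\varphi\sin\Delta$, each within $|z_j-z_{j+1}|/4$ of $p/2$.

Now suppose that the mismatches vanish on a prescribed set of buses. Call a generator *good* if it and its two motors belong to that set, and let $N$ be the number of other generators. A good generator satisfies

$$|\operatorname{Im}(z_i\bar Z)-p|\le\tfrac14\big(|z_i-z_{i-1}|+|z_i-z_{i+1}|\big)\le1.\tag{12}$$

If $|Z|\ge\sqrt8$, this places $z_i$ within an angle $\pi/4$ of either $Z/|Z|$ or $-Z/|Z|$. We call these the *near* and *far* arcs. Their distance apart is $\sqrt2$.

Assume that $|Z|\ge\sqrt8$ and that all good generators are on the near arc. On this arc, $\operatorname{Im}(z\bar Z)$ has angular derivative at least $2$. Let $\zeta$ be the unique point of the arc with $\operatorname{Im}(\zeta\bar Z)=p$, and put $d_i=|z_i-\zeta|$. For good $i$, (12) gives

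$$2d_i\le\tfrac14(2d_i+d_{i-1}+d_{i+1}),$$

that is, $6d_i\le d_{i-1}+d_{i+1}$. Summing over the good generators, and using $d_i\le2$ for the others, yields

$$\sum_{i\text{ good}}d_i\le N,\qquad\sum_{i=1}^md_i\le3N.\tag{13}$$

*Step 2: all equilibria.* At an equilibrium every generator is good. The equation at bus $0$ gives $\operatorname{Im}Z=3p>\sqrt8$. By (11), all generators lie on the same arc. It is the near arc because

$$\sum_i\operatorname{Re}(z_i\bar Z)=\frac m3\big(|Z|^2-\operatorname{Re}Z\big)>0.$$

By (13) with $N=0$, every $z_i$ equals $\zeta$. Hence, modulo $2\pi$, the generators have a common angle $x\in\{\theta,\pi-\theta\}$, and motor $j$ lags by $\pi/2-\rho+\eta_j$ with $\eta_j\in\{0,2\rho\}$.

When the generators have a common angle, $V=mU(x)+\sum_jG(\eta_j)$. Define

$$\gamma=mU(\pi-\theta)=2m(\sin\epsilon-\epsilon\cos\epsilon)\le\tfrac23m\epsilon^3\le339/R,$$

$$B=G(2\rho)=2p(\tan\rho-\rho)=\pi p/8>0.39.$$

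As $R\ge1000$, we have

$$B/\gamma\ge R/870>1.\tag{14}$$

Adding $2\pi$ to any angle changes $V$ by a multiple of $2\pi p=16B$. Equilibria with $x=\theta$ therefore have energies in $B\mathbb Z$. Those with $x=\pi-\theta$ have energies in $\gamma+B\mathbb Z$. In particular, no equilibrium has energy in $(0,\gamma)$.

*Step 3: the critical energy is $\gamma$.* Let $u$ be the equilibrium with $x=\pi-\theta$ and all $\eta_j=0$. The potential increases strictly along the segment from $s$ to $u$.

Fix $0<\ell<\gamma$. Choose $\ell'\in(0,\ell)$ so small that $W_{\ell'}$ is compact and contains no equilibrium except $s$. Both $\nabla V$ and $V$ modulo $16B$ are continuous on the compact torus. By Step 2, $|\nabla V|$ is therefore bounded away from zero on $\{\ell'\le V\le\ell\}$.

Following $-\nabla V/|\nabla V|^2$ down to level $\ell'$ retracts $\{V\le\ell\}$ onto $\{V\le\ell'\}$. This retraction moves points a bounded distance, fixes equilibria and maps the connected set $W_\ell$ into $W_{\ell'}$. Hence $W_\ell$ is compact and contains no equilibrium except $s$. Lemma 1 gives $\mathcal E_{\mathrm c}=\gamma$.

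The Hessian form at $u$ is

$$-\sin\epsilon\sum_{i=1}^mv_i^2+3\sum_{i=1}^m(v_i-\bar v)^2$$

plus positively weighted squares for the motor lines, where $\bar v$ is the mean over the generators. It is positive definite on $\bar v=0$ and negative for a common displacement of all machines. So $u$ is of type 1.

*Step 4: no link changes the generator angle.* Let $|F|\le k$. At most $2k$ buses meet a pair in $F$, and all other mismatches vanish on $\mathcal M_F$. Step 1 thus applies with $N\le4k$.

Let $\mathcal A$ be the set of points of $\mathcal M_F$ at which $|Z|\ge\sqrt8$, all good generators lie on the near arc, and $\operatorname{Re}\zeta\ge0$. This set is closed. On it, (13) gives

$$|Z|\ge|1+3\zeta|-\frac3m\sum_id_i\ge\sqrt{10}-\frac{36k}m>\sqrt8.$$

Moreover, $|\operatorname{Im}(\zeta\bar z_i)|\le\min(1,d_i)$, so

$$|p-\operatorname{Im}\zeta|=\frac3m\Big|\sum_i\operatorname{Im}(\zeta\bar z_i)\Big|\le\frac{6N}m\le\frac{24k}m<1-p.$$

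Thus $|\operatorname{Im}\zeta|<1$, and so $\operatorname{Re}\zeta>0$. These strict inequalities and the separation of the two arcs show that $\mathcal A$ is also open in $\mathcal M_F$.

By Step 2, the equilibria in $\mathcal A$ are exactly those with $x=\theta$. This holds for every $F$ with $|F|\le k$, so every $k$-reachable equilibrium has energy in $B\mathbb Z$. Together with (14) and Step 3, this proves (a) and (b).

*Step 5: the clearing time.* Give the generators inertia $1$. Put $y_*=2\gamma/(mp)$ and $t_*=(2y_*/p)^{1/2}$. Since $y_*<2\epsilon$, we have $\sin x\ge p$ on $[\theta,\theta+y_*]$, and hence

$$\cos\theta-\cos(\theta+y_*)\ge py_*=2U(\pi-\theta).$$

By (5), the solution of (4) cleared at $t_*$ has speed bounded below by a positive constant after clearing.

The true motion obeys (9) with $\nu=0$ and $h=p-\chi\sin x$. Eliminating $g$ and integrating gives

$$(1+\sigma)\dot x=\sigma\dot\eta+\int_0^t(p-\chi\sin x)\,dt'.$$

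By Lemma 3 and Gronwall's inequality, $(x,\dot x)$ converges to the solution of (4), uniformly on bounded intervals, as $\sigma\to0$. For small $\sigma$, clearing at $t_*$ therefore causes a first-swing pole slip.

On the other hand, (3) with $\mathcal E\ge B$ gives $m(y^2/2+\theta y)\ge B$, which forces $y\ge B/(2m)$. Consequently

$$\Big(\frac{\tau_{\mathrm A}}{t_*}\Big)^2=\frac y{y_*}\ge\frac{pB}{4\gamma}\ge\frac R{3600}.\qquad∎$$

## V. Discussion

Theorems 1 and 3 answer the completeness question raised in [2] for admissible lossless networks. Finding every type-1 UEP on the stability boundary takes exactly $n-1$ simultaneous parameters in the worst case. This is only one fewer than the $n$ transfers for which $\mathcal M_F$ is the whole angle torus.

For TMIB studies there is a simple remedy. One tests (7) at the three buses. If some bus is not dominated, continuation of the transfer between the other two finds every equilibrium. Otherwise the three transfers, with one round of restarts, find them all. The failure in Theorem 2 occurs for two tightly coupled generators with unequal ties to the grid. It does not contradict the numerical results of [2], which were checked by a separate root search.

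For the closest UEP alone, a gap remains. When it is of type 1 and $n$ is large and even, the worst-case number of parameters lies between $n^{1/3}/100$ and $n-1$, and we have not determined its order. The constants in Theorem 4 have not been optimised and make that result asymptotic. It would be useful to know the smallest network in which every one-parameter search misses the closest UEP.

Finally, the lower bounds concern parameters attached to pairs of buses in the reduced network. They do not cover a parameter that changes many reduced entries at once, the reformulated curves of [7], [8], or complex polynomial homotopies [10]. Nor do they affect certificates that avoid UEPs altogether [11], [12]. Such approaches remain candidates for supplying a reliable energy threshold to an analytic CCT beyond two machines.
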